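\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}
\newcommand{\spn}{\textsc{spn}}
\newcommand{\spns}{{\spn}s}
\newcommand{\map}{\textsc{map}}
\newcommand{\np}{\textsc{np}}
\newcommand{\p}{\textsc{p}}
\newcommand{\fpt}{\textsc{fpt}}
\newcommand{\wone}{\textsc{w}[1]}
\newcommand{\sh}{\textsc{sh}}
\newcommand{\sat}{\textsc{sat}}
\newcommand{\eu}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Approximation Threshold of \\ Maximum A Posteriori Inference \\ in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how well maximum a posteriori inference can be approximated in polynomial time in a sum-product network with $s$ arcs. From height three on, the factor $2^{s^{1-\varepsilon}}$ is known to be \np-hard, while max-product achieves $2^{O(s)}$. We show that neither bound is the right one. At height three, the factor $2^{\varepsilon s/\log s}$ is achievable for every $\varepsilon>0$, and a factor $2^{o(s/\log s)}$ (in the effective sense) is achievable if and only if \fpt\ equals \wone. For networks of any height and shape we achieve $2^{\varepsilon s(\log\log s)^2/\log s}$. We then turn to binary variables and prove, with no assumption, that the factor $2^{s/\log^{\gamma}s}$ is achievable when $\gamma\sigma<1$ and is not when $\gamma\sigma>1$, where $\sigma$ is the power index of 3-\sat. If $\sigma=1$, as conjectured, the threshold for binary variables is $2^{s/(\log s)^{1+o(1)}}$ in general and $2^{s/(\log s)^{2+o(1)}}$ at height three.
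\end{abstract}

\section{Introduction}

A probabilistic model is often used to fill in what was not observed, be it the missing part of an image, the labels of a sentence or the faulty components of a device. The usual way of doing so is to look for a configuration of greatest probability among those that agree with the evidence. This task is known as maximum a posteriori (\map) inference.

Sum-product networks (\spns) describe a distribution by a circuit of mixtures and products \cite{PoonDomingos2011,GensD2013}. One pass through the circuit gives any marginal probability. \map\ inference, on the other hand, is \np-hard already at height two \cite{PeharzGPD2016}.

Conaty, Mau\'a and de Campos \cite{Conaty2017} began the study of approximate \map\ in \spns. Their central result concerns trees of height three: for every $\varepsilon>0$, it is \np-hard to achieve the factor $2^{L^{1-\varepsilon}}$, where $L$ is the length of the input. They also proved that the max-product algorithm achieves the factor $3^{s/3}$ in any network with $s$ arcs, whatever the domains of the variables, and they gave networks on which it does lose $2^{\Omega(s)}$. Mei, Jiang and Tu \cite{Mei2018} independently obtained the same hardness factor without the restriction on height, and designed exact and heuristic solvers. More recently, Shorvon, Mallmann-Trenn and Watson \cite{Shorvon2026} gave randomized solvers whose cost depends on information-theoretic properties of the distribution. We are not aware of any published improvement on either worst-case bound in terms of the size of the network.

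In \cite{Conaty2017} the two bounds are described as tight, and the hardness result is paraphrased as excluding every sublinear exponent. What is proved there covers only exponents that save a fixed power of the size. This leaves open the whole range between $s^{1-\varepsilon}$ and $s$.

In this paper, we locate the threshold inside that range by improving both bounds. Our main result settles the case of height three (Theorems~\ref{thm:hard}, \ref{thm:three} and~\ref{thm:converse}):
\begin{quote}
\emph{In networks of height three, the factor $2^{\varepsilon s/\log s}$ can be achieved in polynomial time for every $\varepsilon>0$. The constant $\varepsilon$ can be replaced by a computable function that decreases to zero if and only if \fpt\ equals \wone.}
\end{quote}
The assumption that \fpt\ differs from \wone\ is stronger than the assumption that \p\ differs from \np, but the equivalence shows that nothing weaker gives this lower bound. We next show that additional height and shared nodes change little: every \spn\ admits the factor $2^{\varepsilon s(\log\log s)^2/\log s}$ (Theorem~\ref{thm:general}). Thus a sublinear exponent is always attainable, and the guarantee of max-product is not optimal.

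The hard networks in the main result have variables with up to $s^{\delta}$ values, for an arbitrarily small $\delta>0$, and $s$ does not count the entries of their tables. We therefore treat binary variables separately. There the threshold is determined by the time complexity of satisfiability (Theorems~\ref{thm:binhard} and~\ref{thm:binalg}). Under the Satisfiability Hypothesis (\sh) of Stearns and Hunt \cite{StearnsHunt1990}, this also gives the threshold in terms of the input length, which is $2^{L/(\log L)^{2+o(1)}}$ (Corollary~\ref{cor:bits}). Table~\ref{tab:results} collects the bounds.

\begin{table} \centering
\begin{tabular}{cclll}
\toprule
\textsc{Height} & \textsc{Domains} & \textsc{Lower bound} & \textsc{Assuming} & \textsc{Upper bound} \\ \midrule
$\geq 3$ \cite{Conaty2017} & finite & $2^{s^{1-\varepsilon}}$ & \p\ $\neq$ \np & $3^{s/3}$ \\ \midrule
$3$ & finite & $2^{o(s/\log s)}$ & \fpt\ $\neq$ \wone & $2^{\varepsilon s/\log s}$ \\
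$\geq 3$ & finite & $2^{o(s/\log s)}$ & \fpt\ $\neq$ \wone & $2^{\varepsilon s(\log\log s)^2/\log s}$ \\
$3$ & binary & $2^{s/\log^{2+\varepsilon}s}$ & \sh & $2^{\varepsilon s/\log^2 s}$ \\
$\geq 5$ & binary & $2^{s/\log^{1+\varepsilon}s}$ & \sh & $2^{\varepsilon s\log\log s/\log s}$ \\ \bottomrule
\end{tabular}
\caption{Factors that are ruled out and factors that are achieved in polynomial time, for networks with $s$ arcs and any fixed $\varepsilon>0$. The first row was known. The little-$o$ is effective, as made precise in Theorem~\ref{thm:hard}.}
\label{tab:results}
\end{table}

Several of our tools are borrowed. All our reductions amplify a gap by multiplying independent copies, as in \cite{Conaty2017} and, for Bayesian networks, in \cite{Park2004,DeCampos2011}. Representing a clique by vertex and edge choices is standard \cite{Fellows2009}, and so is the use of error-correcting codes to create a gap \cite{Abboud2017,Karthik2019}. Lower bounds obtained from \wone\ through a logarithmically rescaled parameter go back to Cai and Juedes \cite{Cai2003}; see \cite{Molter2026} for a recent account. On the algorithmic side, we estimate a maximum through a high power (compare \cite{Barvinok2002}), and we save a logarithm by cutting the instance into small parts (compare \cite{Halldorsson2000}). The cutting uses the gate quotients of Valiant et al.\ \cite{Valiant1983}, in the manner of reductions of arithmetic circuits to depth four \cite{Agrawal2008,Tavenas2015,Kumar2019}. Those reductions cut according to degree or number of variables. We cut according to the number of descendants, so that each part is itself a small network.

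Section~\ref{sec:spns} fixes the notation and recalls the complexity assumptions. The results are proved in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Sum-Product Networks} \label{sec:spns}

All variables have finite domains, and $\log$ is the logarithm to base two. An \spn\ is a rooted directed acyclic graph, without parallel arcs, in which each node $u$ has a nonempty set of variables, called its \emph{scope}, and computes a function $S_u$ of these variables.
\begin{itemize}
\item A leaf has one variable in its scope, and $S_u$ is given by a table of nonnegative rationals.
\item A sum node has the same scope as each of its children $c$, and $S_u=\sum_c w_{uc}S_c$ for nonnegative rational weights $w_{uc}$.
\item The scopes of the children of a product node partition its scope, and $S_u=\prod_c S_c$.
\end{itemize}
We write $S$ for the function at the root. Distinct children of a product node have no common descendant, because their scopes are disjoint. The \emph{height} is the number of arcs on a longest path. Throughout, $s$ is the number of arcs and $L\geq s$ is the number of bits of the input. The network is \emph{normalized} if the entries of each table, and the weights of each sum node, add up to one.

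\begin{definition}[Approximate \map\ inference]
Let $S$ be an \spn\ and let $e$ be an assignment to some of its variables. A configuration $\tilde x$ that agrees with $e$ is a $\rho$-approximate solution if $\rho\cdot S(\tilde x)\geq S(x)$ for all $x$ that agree with $e$. A $\rho$-approximation algorithm finds such a solution in deterministic time $L^{O(1)}$.
\end{definition}

Our reductions produce normalized networks with no evidence. Our algorithms do not need normalization, so they can absorb the evidence by shrinking the domain of each observed variable to one value. We do not mention evidence in their proofs. A network with a bounded number of arcs has a bounded number of variables and can be solved by enumeration in polynomial time, so we may always assume that $s$ is large.

We call a product of nonnegative univariate tables \emph{factorized}. Such a function is maximized one variable at a time. A \emph{mixture} with $m$ components and $n$ variables is a function
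\[
F(x)=\sum_{i=1}^m w_i\prod_{j=1}^n \ell_{ij}(x_j)
\]
with nonnegative weights $w_i$ and tables $\ell_{ij}$.

We need two notions from complexity theory. First, \fpt\ equals \wone\ if and only if one can decide whether a graph with $N$ vertices has a clique of size $\kappa$ in time $g(\kappa)N^{O(1)}$, for some computable $g$ \cite{Downey1995}. The second notion is due to Stearns and Hunt \cite{StearnsHunt1990}.

\begin{definition}[Power index]
The power index $\sigma$ of 3-\sat\ is the infimum of the numbers $a>0$ such that satisfiability of 3-\textsc{cnf} formulas with $m$ clauses is decidable in time $2^{O(m^a)}$.
\end{definition}

Clearly $0\leq\sigma\leq1$, and \sh\ is equivalent to $\sigma=1$ \cite[Lemma~2.1]{MIT2026}. We make no use of the Exponential Time Hypothesis. The recently announced algorithms that refute it are consistent with \sh; see \cite{MIT2026}.

\section{Complexity Results} \label{sec:complexity}

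We begin with height three. Suppose that a mixture has $a$ arcs and is hard to approximate within a constant factor. A product of independent copies of it, with $s$ arcs in total, is then hard to approximate within $2^{\Omega(s/a)}$. We therefore want hard mixtures with as few arcs as possible. The next proof encodes a clique problem in a mixture whose number of arcs is only logarithmic in the size of the graph.

\begin{theorem} \label{thm:hard}
Let $h$ be a computable, nondecreasing and unbounded function with positive rational values, and let $\delta>0$. Unless \fpt\ equals \wone, \map\ in \spns\ has no $2^{s/(h(s)\log s)}$-approximation algorithm. This holds for trees of height 3 with no evidence in which every variable has at most $s^{\delta}$ values.
\end{theorem}

\begin{proof}
Let $G$ be a simple graph with $N$ vertices and at least one edge, and let $\kappa\geq2$. We use the supposed algorithm to decide whether $G$ has a clique of size $\kappa$.

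Put $b=6\lceil\log N\rceil\leq12\log N$. A Hamming ball of radius $b/4$ in $\{0,1\}^b$ has at most $2^{H(1/4)b}\leq2^{5b/6}$ points, where $H$ is the binary entropy. Repeatedly picking a word and deleting the ball around it thus yields at least $2^{b/6}\geq N$ words. In this way we assign to each vertex $v$, in time $N^{O(1)}$, a word $\chi(v)\in\{0,1\}^b$ such that the words of distinct vertices differ in more than $b/4$ positions.

For $1\leq i\leq\kappa$, create a variable $X_i$ whose values are the vertices of $G$. For $i<j$, create a variable $X_{ij}$ whose values are the ordered pairs of adjacent vertices. This gives $n=\kappa(\kappa+1)/2$ variables. Given a configuration $x$, write $x_{ij}=(\pi_{ij}(x),\pi_{ji}(x))$. The graph has a clique of size $\kappa$ exactly when some configuration satisfies all the $p=\kappa(\kappa-1)$ equations
\begin{equation} \label{eq:clique}
x_i=\pi_{ij}(x), \qquad i\neq j .
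\end{equation}

For $i\neq j$, a position $z\in\{1,\dotsc,b\}$ and a bit $\beta$, let
\[
R_{ijz\beta}=\{x:\ \chi(x_i)_z=\beta \text{ and } \chi(\pi_{ij}(x))_z=\beta\}.
\]
The two conditions concern different variables, so this set is a Cartesian product of subsets of the domains. When it is nonempty, its uniform distribution is computed by a product node with $n$ new leaves. Let $B$ be a sum node over these product nodes with weights $|R_{ijz\beta}|/Z$, where $Z$ is the sum of the cardinalities of all the sets. Then $Z\cdot B(x)$ is the number of triples $(i,j,z)$ with $\chi(x_i)_z=\chi(\pi_{ij}(x))_z$. An equation of \eqref{eq:clique} contributes $b$ such triples if it holds, and fewer than $3b/4$ if it fails. Hence $\max B=pb/Z$ if there is a clique, and $\max B\leq(1-\frac{1}{4p})\,pb/Z$ otherwise.

Let $q_0$ be the least positive integer with $h(q_0)\geq96\kappa^6$, and put $q=\max\{q_0,N^{\lceil2/\delta\rceil}\}$. Let $S$ be the product of $q$ copies of $B$ on disjoint sets of variables. It is a normalized tree of height 3. Each copy has at most $2pb(n+1)$ arcs and is joined to the root by one more. As $n+1\leq\kappa^2$ and $p<\kappa^2$, we get
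\[
q\leq s\leq 2b\kappa^4q\leq24\kappa^4q\log N .
\]
In particular, each domain has at most $N^2\leq s^{\delta}$ values. Since $s\geq q_0$ and $s\geq N$,
\[
2^{s/(h(s)\log s)}\leq 2^{q/(4\kappa^2)}<\Bigl(1-\frac1{4p}\Bigr)^{-q}.
\]
So the configuration returned by the algorithm has value greater than $\bigl((1-\frac1{4p})\,pb/Z\bigr)^q$ if and only if $G$ has a clique of size $\kappa$. The whole procedure takes time bounded by a fixed polynomial in $N$, $\kappa$ and $q_0$, and $q_0$ is a computable function of $\kappa$. Thus \fpt\ equals \wone.
\end{proof}

To match this bound we need to do better than max-product on small mixtures. Max-product maximizes each term of $F$ separately. We do the same with the terms of a power of $F$. Below, $0^0=1$.

\begin{lemma} \label{lem:power}
Let $F$ be a polynomial with nonnegative coefficients in factorized functions $f_1,\dotsc,f_m$, and let $t\geq1$ be an integer. Let $A$ be a finite set containing the exponent vectors of all monomials of $F^t$. For $\alpha\in A$, let $x^{\alpha}$ maximize the factorized function $f^{\alpha}=\prod_i f_i^{\alpha_i}$. Then the best of the configurations $x^{\alpha}$ is an $|A|^{1/t}$-approximate solution for $F$.
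\end{lemma}

\begin{proof}
Write $F^t=\sum_{\alpha\in A}c_{\alpha}f^{\alpha}$ with $c_\alpha\geq0$. For every $x$,
\[
F(x)^t\leq\sum_{\alpha\in A}c_{\alpha}f^{\alpha}(x^{\alpha})\leq\sum_{\alpha\in A}F(x^{\alpha})^t\leq|A|\max_{\alpha\in A}F(x^{\alpha})^t . \qedhere
\]
\end{proof}

The coefficients $c_\alpha$ need not be computed. To count exponent vectors, we use the following bound for nonnegative integers $a$ and $b$:
\begin{equation} \label{eq:binom}
\binom{a+b}{b}=\sum_{i\geq0}\binom ai\binom bi\leq\sum_{i\geq0}\frac{(ab)^i}{(i!)^2}\leq \eu^{2\sqrt{ab}} .
\end{equation}

\begin{lemma} \label{lem:mixture}
Given an integer $k\geq1$ and a mixture with $m$ components, a $2^{4m/k}$-approximate solution can be found in time $2^{O(k)}L^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose first that $m\leq k$, and let $t=\lceil k^2/m\rceil$. Then
\[
t(m-1)\leq k^2-k^2/m+m-1\leq k^2 .
\]
By \eqref{eq:binom}, the number of nonnegative integer vectors $\alpha$ with $\alpha_1+\dotsb+\alpha_m=t$ is
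\begin{equation} \label{eq:types}
\binom{t+m-1}{m-1}\leq\eu^{2k}\leq2^{3k}.
\end{equation}
Lemma~\ref{lem:power} gives the factor $2^{3k/t}\leq2^{3m/k}\leq 8$ within the stated time.

If $m>k$, write the mixture as a sum of $\lceil m/k\rceil\leq2m/k$ mixtures with at most $k$ components each. Solve each of them within the factor 8, and return the solution that is best for the whole mixture. The maximum of a sum is at most the sum of the maxima, so the factor is at most $16m/k\leq2^{4m/k}$.
\end{proof}

\begin{theorem} \label{thm:three}
For every $\varepsilon>0$, \map\ in \spns\ of height at most 3 has a $2^{\varepsilon s/\log s}$-approximation algorithm. If the variables are binary, it has a $2^{\varepsilon s/\log^2s}$-approximation algorithm.
\end{theorem}

\begin{proof}
A network of height at most 2 is factorized if it has a single variable or if its root is a product. Otherwise its root is a sum over $n\geq2$ variables. Each of the $m$ children of that root must then be a product of $n$ leaves, so the network is a mixture with $m$ components and at least $mn$ arcs.

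Now let $S$ have height at most 3. If its root is a sum, then $S$ is a mixture with at most $s^2$ components. Lemma~\ref{lem:power} with $t=1$ gives the factor $s^2$, which suffices for large $s$. If the root is a product, its children can be optimized separately, and the factors multiply. Factorized children are solved exactly. The other children are mixtures, say with $m_i$ components and $n_i$ variables. They share no arcs, so
\begin{equation} \label{eq:budget}
\sum_i m_in_i\leq s .
\end{equation}
Assume $\varepsilon\leq1$ and apply Lemma~\ref{lem:mixture} with $k=\lceil4/\varepsilon\rceil\lceil\log s\rceil$ to each mixture. This takes polynomial time and gives the factor $2^{4s/k}\leq2^{\varepsilon s/\log s}$.

If the variables are binary, solve the mixtures with $n_i\leq k$ by enumeration. By \eqref{eq:budget}, the remaining ones have at most $s/k$ components in total. The factor becomes $2^{4s/k^2}\leq2^{\varepsilon s/\log^2s}$.
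\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:three} give the order of the best exponent at height three. One may ask whether the lower bound holds under a weaker assumption. It does not, because a fast algorithm for cliques can search for the largest term of a much higher power.

\begin{theorem} \label{thm:converse}
If \fpt\ equals \wone, then \map\ in \spns\ of height at most 3 has a $2^{s/(h(s)\log s)}$-approximation algorithm for some function $h$ as in Theorem~\ref{thm:hard}.
\end{theorem}

\begin{proof}
Suppose that cliques of size $\kappa$ can be detected in time $g(\kappa)N^{O(1)}$, with $g$ computable and nondecreasing. By deleting vertices one at a time, they can also be found in such time. Let $k=\lceil\log s\rceil$. Let $K=K(s)$ be the largest positive integer such that $K^2\leq k$ and a fixed program for $g$, on input $2K^3$, halts within $s$ steps with a value at most $s$. (For the finitely many $s$ with no such integer, put $K=1$.) The function $K(s)$ is nondecreasing, unbounded and computable in time $s^{O(1)}$. Put $k'=Kk$.

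We claim that, for a mixture $F$ with $m\leq k'$ components and $n<K$ variables, a $2^{4m/k'}$-approximate solution can be found in time polynomial in the length $L$ of the whole input. Let $t=\lceil k'^2/m\rceil$ and expand
\[
F(x)^t=\sum_{\alpha_1+\dotsb+\alpha_m=t}T(\alpha,x),\qquad
T(\alpha,x)=t!\prod_{i=1}^m\Bigl(\frac{w_i^{\alpha_i}}{\alpha_i!}\prod_{j=1}^n\ell_{ij}(x_j)^{\alpha_i}\Bigr).
\]
By \eqref{eq:types}, applied with $k'$, there are at most $2^{3k'}$ terms. If $(\alpha,x)$ maximizes $T$ within the factor $2^{k'}$, then $F(x)^t\geq2^{-4k'}\max F^t$, so $x$ achieves the factor $2^{4k'/t}\leq2^{4m/k'}$. It remains to find such a pair.

Partition the components into at most $K^2$ groups of size at most $b=\lceil m/K^2\rceil$. The restriction of $\alpha$ to one group has at most $\binom{t+b}{b}$ possible values. If $b=1$, this number is $t+1\leq k'^2+1$. If $b>1$, then $b\leq2m/K^2$ and $t\leq2k'^2/m$, so $tb\leq4k^2$ and the number is at most $\eu^{4k}$ by \eqref{eq:binom}. In both cases it is $s^{O(1)}$.

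Regard these restrictions and $x_1,\dotsc,x_n$ as unknowns. Each group $I$ contributes to $T/t!$ the factor $\prod_{i\in I}w_i^{\alpha_i}/\alpha_i!$ and, for each $j$, the factor $\prod_{i\in I}\ell_{ij}(x_j)^{\alpha_i}$. There are at most $K^2(n+1)\leq K^3$ factors. Each depends on at most two unknowns and can be tabulated in polynomial time. Round every nonzero entry of these tables down to an integer power of two. This changes $T$ by a factor of at most $2^{K^3}\leq2^{k'}$, and the resulting exponents have absolute value $L^{O(1)}$.

For each of the polynomially many possible totals $\tau$, we look for values of the unknowns such that no factor is zero, the exponents add up to $\tau$, and the entries of $\alpha$ add up to $t$. Introduce further unknowns for the partial sums of these two sums, taken factor by factor and group by group. The requirement then consists of at most $K^3+K^2\leq2K^3$ constraints, each on at most four unknowns with $L^{O(1)}$ possible values. Form a graph with a vertex for each constraint and each assignment to its unknowns that satisfies it. Join two vertices if they belong to different constraints and agree on their common unknowns. Solutions correspond to cliques whose size is the number of constraints. Since $g(2K^3)\leq s$, we can find one, if it exists, in polynomial time. A solution for the largest feasible $\tau$ is the pair we want. If no $\tau$ is feasible, then $F$ is identically zero. This proves the claim.

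For a mixture with $n<K$ and $m>k'$, splitting as in Lemma~\ref{lem:mixture} and using the claim gives the factor $32m/k'\leq2^{5m/k'}$. For a mixture with $n\geq K$, Lemma~\ref{lem:mixture} itself gives $2^{4m/k}\leq2^{4mn/k'}$. So every mixture is solved within $2^{5mn/k'}$. Proceeding as in Theorem~\ref{thm:three} and using \eqref{eq:budget}, we solve the network within $\max\{s^2,2^{5s/k'}\}$, which equals $2^{5s/k'}$ for large $s$. Take $h(s)=K(s)/5$.
\end{proof}

We now remove the restriction on height. A general network is not a product of small subnetworks, but we will show that it is a sum of relatively few such products.

In what follows, a product node with one child is regarded as a sum node with weight one, and nodes with more than two children are split in the usual way. Each product node then has two children, each sum node has at most two, and the number $r$ of nodes is at most $2s+1\leq3s$, where $s$ still refers to the original network. A \emph{piece} is a network of this form in which one leaf is allowed to be the constant 1, with empty scope. We still require that the children of a product node have no common descendant.

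\begin{lemma} \label{lem:cut}
Let $2\leq k\leq s$ be an integer and let $\rho\geq1$. A $(\eu k\rho^2)^{6s/k}$-approximate solution for any \spn\ can be computed in polynomial time with $O(s^2)$ calls to a procedure that finds $\rho$-approximate solutions for pieces with at most $k$ nodes. The pieces use only variables, tables and weights of the given network, and the constant 1.
\end{lemma}

\begin{proof}
Let $D(u)$ be the set of descendants of $u$, including $u$. Define the \emph{level} of $u$ as $\lambda(u)=\lfloor|D(u)|/k\rfloor$. Levels do not increase along arcs, and leaves have level 0. If $u$ is a product node with children $c$ and $c'$, then $|D(u)|=1+|D(c)|+|D(c')|$, and so
\begin{equation} \label{eq:levels}
\lambda(c)+\lambda(c')\leq\lambda(u).
\end{equation}
If $\lambda(u)=0$, then $S_u$ is a piece with fewer than $k$ nodes. We may thus assume that the root has positive level.

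\emph{Quotients.} Let $v\in D(u)$ with $\lambda(v)=\lambda(u)\geq1$. Define $Q_{v,v}=1$ and, for $u\neq v$,
\[
Q_{u,v}=
\begin{cases}
\sum_{c:\,v\in D(c)}w_{uc}\,Q_{c,v} & \text{if $u$ is a sum node,}\\
Q_{c,v}\,S_{c'} & \text{if $u$ is a product node,}
\end{cases}
\]
where the sum is over children of $u$ and, in the second case, $c$ is the unique child with $v\in D(c)$ and $c'$ is the other child. The variables of $Q_{u,v}$ are those in the scope of $u$ but not in the scope of $v$. The recursion describes a piece in which $v$ is the constant leaf. Its other nodes lie on paths from $u$ to $v$ or descend from one of the side children $c'$, so they all belong to $D(u)\setminus D(v)$. As $u$ and $v$ have the same level, this set has fewer than $k$ elements. Hence $Q_{u,v}$ is a piece with at most $k$ nodes.

\emph{An identity.} A \emph{move} is a pair $(v,M)$ where either $v$ is a sum node and $M$ consists of one of its children, or $v$ is a product node and $M$ consists of both. Its weight $w(v,M)$ is the weight of the arc in the first case, and 1 in the second. There are at most $2r$ moves. A move is \emph{descending} if every node of $M$ has smaller level than $v$. For $\lambda(u)\geq1$, let $E(u)$ be the set of descending moves $(v,M)$ with $v\in D(u)$ and $\lambda(v)=\lambda(u)$. We claim that
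\begin{equation} \label{eq:expand}
S_u=\sum_{(v,M)\in E(u)}w(v,M)\;Q_{u,v}\prod_{c\in M}S_c .
\end{equation}
We argue by induction on $|D(u)|$. By definition, $S_u$ is the sum of $w(u,M)\prod_{c\in M}S_c$ over the moves at $u$. The descending ones give the terms of \eqref{eq:expand} with $v=u$. By \eqref{eq:levels}, any other move at $u$ contains exactly one child $c$ of level $\lambda(u)$. Substitute \eqref{eq:expand} for this $S_c$. For $(v,M)\in E(u)$ with $v\neq u$, every child $c$ of $u$ with $v\in D(c)$ has level $\lambda(u)$. Collecting the terms that belong to $(v,M)$ therefore gives exactly the recursion for $Q_{u,v}$.

The algorithm runs max-product on the identity \eqref{eq:expand}.

\begin{mdframed}
\noindent\textbf{Piecewise Max-Product Algorithm}
\begin{itemize}
\item For each piece $P$ of the form $Q_{u,v}$, or $S_u$ with $\lambda(u)=0$, obtain a $\rho$-approximate solution $y_P$ and put $\widehat P=P(y_P)$.
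\item Put $V(u)=\widehat{S_u}$ if $\lambda(u)=0$. For the other nodes, in order of increasing level, put
\[
V(u)=\max_{(v,M)\in E(u)}w(v,M)\;\widehat{Q_{u,v}}\prod_{c\in M}V(c).
\]
\item Trace the maximizing moves from the root, and return the union $\tilde x$ of the solutions $y_P$ of the pieces encountered.
\end{itemize}
\end{mdframed}

\emph{Analysis.} Apply \eqref{eq:expand} to the root, and then recursively to every factor $S_c$ of positive level. This writes $S$ as a sum of nonnegative \emph{terms}. Each term arises from a tree of descending moves, and is a product of weights and of pieces whose scopes partition the variables. The number $V(\text{root})$ is the largest value obtained from a term by replacing each of its pieces $P$ with $\widehat P$, and the maximizing term takes that value at $\tilde x$. Thus $S(\tilde x)\geq V(\text{root})$.

A term in the expansion of a node of level $l\geq1$ uses at most $2l-1$ moves. Indeed, if its first move has two children of positive levels $l_1$ and $l_2$, then induction and \eqref{eq:levels} give at most $1+(2l_1-1)+(2l_2-1)\leq2l-1$ moves. If it has one such child, that child has level at most $l-1$, and we get at most $2l-2$ moves. If it has none, we get one move. A term with $a$ moves has $a$ quotients and at most $a+1$ factors of level 0. The root has level at most $r/k$, so each term of $S$ has at most $2r/k$ moves and at most $4r/k$ pieces. Consequently, each term is at most $\rho^{4r/k}\,V(\text{root})$ at every configuration.

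Next, a term is determined by the \emph{set} of its moves. To see this, consider a node $u$ that is expanded in the term. Moves chosen above $u$ in the recursion are at nodes of level greater than $\lambda(u)$. Moves chosen below it are at nodes of smaller level. Moves chosen in other branches are at nodes whose scopes are disjoint from that of $u$, hence outside $D(u)$. So the move chosen for $u$ is the only element of the set that lies in $E(u)$, and the term can be rebuilt from the root down. The number of terms is therefore at most
\[
\sum_{i\leq2r/k}\binom{2r}{i}\leq k^{2r/k}\sum_{i}\binom{2r}{i}k^{-i}=k^{2r/k}\Bigl(1+\frac1k\Bigr)^{2r}\leq(\eu k)^{2r/k}.
\]
It follows that $\max S\leq(\eu k\rho^2)^{2r/k}S(\tilde x)$, and $r\leq3s$.
\end{proof}

\begin{theorem} \label{thm:general}
For every $\varepsilon>0$, \map\ in arbitrary \spns\ has a $2^{\varepsilon s(\log\log s)^2/\log s}$-approximation algorithm. If the variables are binary, it has a $2^{\varepsilon s\log\log s/\log s}$-approximation algorithm.
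\end{theorem}

\begin{proof}
A piece with at most $k$ nodes is a multilinear polynomial, with nonnegative coefficients, in its $m\leq k$ leaves. Lemma~\ref{lem:power} with $t=k$ and $A=\{0,\dotsc,k\}^m$ solves it within the factor $k+1$ in time $(k+1)^kL^{O(1)}$. By Lemma~\ref{lem:cut}, the network is then solved within $2^{O(s\log k/k)}$, with an absolute constant in the exponent. Take $k=\lceil C\log s/\log\log s\rceil$ for a constant $C$ that is large in terms of $\varepsilon$. Then $(k+1)^k=s^{O(C)}$, and the factor is as stated for large $s$.

With binary variables, a piece has at most $2^k$ configurations and can be solved by enumeration. In this case take $k=\lceil C\log s\rceil$.
\end{proof}

By Theorem~\ref{thm:hard}, the exponent for arbitrary networks is optimal up to the factor $(\log\log s)^2$, unless \fpt\ equals \wone. That theorem says nothing about binary variables, for which we now give a different lower bound.

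\begin{theorem} \label{thm:binhard}
Let $\gamma>0$, and consider \map\ with binary variables and no evidence. If $\gamma\sigma>1$, there is no $2^{s/\log^{\gamma}s}$-approximation algorithm for trees of height 5. If $\gamma\sigma>2$, there is none for trees of height 3.
\end{theorem}

\begin{proof}
Decreasing $\gamma$ slightly, we may assume it is rational. Let $\phi$ be a formula with $m$ clauses of three literals each (repeating literals if necessary) and with $n\leq3m$ variables, all of which occur.

For height 5, create a separate binary variable for each of the $3m$ occurrences. Let $U$ be the set of configurations in which every clause is satisfied by its own three copies. Let $W$ be the set of configurations in which the copies of each variable agree. Then $|U|=7^m$, $|W|=2^n$, and $\phi$ is satisfiable if and only if $U\cap W\neq\emptyset$. The uniform distribution on $U$ is a product, over the clauses, of mixtures of seven point masses. The uniform distribution on $W$ is a product, over the variables of $\phi$, of mixtures of two point masses. Both are trees of height 3 with $O(m)$ arcs. Mixing them with weights proportional to $7^m$ and $2^n$ gives a tree of height 4 that computes
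\[
B=\frac{\mathbf 1_U+\mathbf 1_W}{7^m+2^n}.
\]
Its maximum is $2/(7^m+2^n)$ if $\phi$ is satisfiable, and half of that otherwise.

The product of $q$ independent copies of $B$ is a tree of height 5 with $q\leq s\leq Cmq$, for a constant $C$. Its two possible optimal values differ by the factor $2^q$. For $q=2^{\lceil(2Cm)^{1/\gamma}\rceil}$ we have $s/\log^{\gamma}s\leq q/2$. The supposed algorithm therefore decides $\phi$ in time $(mq)^{O(1)}=2^{O(m^{1/\gamma})}$, which gives $\sigma\leq1/\gamma$.

For height 3 we use the following form of Dinur's theorem \cite{Dinur2007}. For some constant $\eta>0$, one can transform $\phi$ in polynomial time into a 3-\textsc{cnf} formula $\phi'$ with $m'\leq m(\log m)^{O(1)}$ clauses such that $\phi'$ is satisfiable if $\phi$ is, and otherwise every assignment falsifies at least $\eta m'$ clauses of $\phi'$. Apply to $\phi'$ the construction in \cite[Theorem~3]{Conaty2017}. That is, for each clause and each satisfying assignment to the variables of that clause, take the uniform distribution on the corresponding subcube, with weight proportional to the size of the subcube. The resulting mixture is a tree with $O(m'^2)$ arcs, and its value is a known multiple of the number of satisfied clauses.

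The product of $q$ independent copies has $q\leq s\leq Cm'^2q$, and its optimal values in the two cases are separated by the factor $(1-\eta)^{-q}\geq2^{\eta q}$. For $q=2^{\lceil(2Cm'^2/\eta)^{1/\gamma}\rceil}$ we have $s/\log^{\gamma}s\leq\eta q/2$. So $\phi$ is decided in time $2^{m^{2/\gamma+o(1)}}$, which gives $\sigma\leq2/\gamma$.
\end{proof}

If $\sigma=1$, these powers of the logarithm match those of Theorems~\ref{thm:three} and~\ref{thm:general}. For unrestricted height the lower bound is sharp whatever the value of $\sigma$, since a faster satisfiability algorithm lets us solve larger pieces.

\begin{theorem} \label{thm:binalg}
If $\gamma>0$ and $\gamma\sigma<1$, then \map\ in arbitrary \spns\ with binary variables has a $2^{s/\log^{\gamma}s}$-approximation algorithm.
\end{theorem}

\begin{proof}
We first show that a piece with at most $k$ nodes can be solved within the factor 4 in polynomial time, given the answers to $O(k)$ instances of 3-\sat\ with $O(k\log^2k)$ clauses. The size of these instances must not depend on the length of the weights, so we begin by rescaling.

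Let $p_u$ be the max-product value of a node $u$ of the piece: the largest entry at a leaf, $p_cp_{c'}$ at a product node, and $\max_cw_{uc}p_c$ at a sum node. The function at $u$ has maximum at least $p_u$, and it vanishes identically if $p_u=0$. If the root has value zero, any configuration is optimal. Otherwise, delete the nodes with $p_u=0$ and those that become unreachable. Divide the table of each leaf $u$ by $p_u$, and replace each weight $w_{uc}$ by $w_{uc}p_c/p_u$. This divides the function at each node $u$ by $p_u$. All weights and entries now lie in $[0,1]$, and the function $P$ at the root satisfies $\max P\geq1$.

Expand $P$ as a sum over induced trees, which are obtained by starting at the root and following one child of each sum node and both children of each product node. There are at most $2^k$ induced trees. None of them visits a node twice, so each contributes a product of at most $k$ weights and entries. Replace by zero every weight and entry smaller than $2^{-k-1}$. This lowers $P$ by at most $1/2$ at every configuration. Afterwards, every nonzero value of a node lies between $2^{-k(k+1)}$ and $2^k$.

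Evaluate the truncated piece in floating-point arithmetic, rounding each constant and each result downward with relative error at most $1/(6k)$. The contribution of an induced tree undergoes at most three roundings per node, and $(1-\frac1{6k})^{3k}\geq\frac12$. The computed value $\widetilde P$ thus satisfies
\[
\tfrac12\bigl(P(x)-\tfrac12\bigr)\leq\widetilde P(x)\leq P(x)\qquad\text{for all }x .
\]
Since $\max P\geq1$, any maximizer of $\widetilde P$ is a 4-approximate solution for $P$. Mantissas and exponents of $O(\log k)$ bits suffice, so $\widetilde P$ is computed by a Boolean circuit with at most $k$ inputs and $O(k\log^2k)$ gates of bounded fan-in. With one new variable per gate, the statement that $\widetilde P(x)$ is at least a given floating-point number becomes a 3-\textsc{cnf} formula with $O(k\log^2k)$ clauses. We find the maximum by binary search, and then a maximizer by fixing the inputs one at a time.

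Now choose a rational $\gamma'>\gamma$ and a number $a>\sigma$ with $a\gamma'<1$, and let $k=\lceil\log^{\gamma'}s\rceil$. Each formula above is decided in time $2^{O((k\log^2k)^a)}=s^{o(1)}$. Lemma~\ref{lem:cut} with $\rho=4$ then gives, in polynomial time, the factor $2^{O(s\log k/k)}$. This is at most $2^{s/\log^{\gamma}s}$ for large $s$.
\end{proof}

Finally, we express the threshold in terms of the input length, which is the measure used in \cite{Conaty2017}. Logarithmic factors depend on the encoding. We take adjacency lists in which nodes and variables have binary names of length $\Theta(\log s)$, and rationals written as pairs of binary integers.

\begin{corollary} \label{cor:bits}
\map\ in arbitrary \spns\ has a $2^{O(L(\log\log L)^2/\log^2L)}$-approximation algorithm. If \sh\ holds and $\varepsilon>0$, there is no $2^{L/\log^{2+\varepsilon}L}$-approximation algorithm for trees of height 5, and no $2^{L/\log^{3+\varepsilon}L}$-approximation algorithm for trees of height 3, even with binary variables and no evidence.
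\end{corollary}

\begin{proof}
Every instance has $L=\Omega(s\log s)$, hence $s=O(L/\log L)$, and Theorem~\ref{thm:general} gives the first claim. In the proof of Theorem~\ref{thm:binhard}, the numbers in each copy can be written with $O(m)$ bits in total in the first construction, and with $O(m'^2)$ bits in the second. Those instances therefore have $s\leq L=O(s\log s)$. For $j\in\{1,2\}$ and large $s$, this gives $L/\log^{j+1+\varepsilon}L\leq s/\log^{j+\varepsilon/2}s$. The two reductions now apply with $\gamma=j+\varepsilon/2$ and $\sigma=1$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

We determined how well \map\ can be approximated in sum-product networks of height three. The best exponent achievable in polynomial time has order $s/\log s$ if \fpt\ differs from \wone, and it is smaller otherwise. By cutting a network into small pieces, we obtained nearly the same exponent for all networks. For binary variables and unrestricted height, we showed that the supremum of the powers of $\log s$ that can be saved in the exponent is the reciprocal of the power index of 3-\sat. Under the Satisfiability Hypothesis this supremum is two at height three and one from height five on, so height continues to affect approximability beyond three.

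Some gaps remain. For unrestricted height and domains, our upper and lower bounds on the exponent differ by a factor $(\log\log s)^2$. For binary variables, they agree only up to a factor $(\log s)^{o(1)}$. Our results are also purely worst-case, and we have not run experiments. It would be useful to know whether piecewise max-product with small pieces improves on existing solvers in networks learned from data.

\begin{thebibliography}{99}

\bibitem{Abboud2017}
A.~Abboud, A.~Rubinstein, and R.~Williams.
Distributed PCP theorems for hardness of approximation in P.
In \emph{Proc.\ FOCS}, 2017.

\bibitem{Agrawal2008}
M.~Agrawal and V.~Vinay.
Arithmetic circuits: A chasm at depth four.
In \emph{Proc.\ FOCS}, 2008.

\bibitem{Barvinok2002}
A.~Barvinok.
Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits.
\emph{Foundations of Computational Mathematics}, 2, 2002.

\bibitem{Cai2003}
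L.~Cai and D.~Juedes.
On the existence of subexponential parameterized algorithms.
\emph{Journal of Computer and System Sciences}, 67, 2003.

\bibitem{Conaty2017}
D.~Conaty, D.~D. Mau\'a, and C.~P. de~Campos.
Approximation complexity of maximum a posteriori inference in sum-product networks.
In \emph{Proc.\ UAI}, 2017. arXiv:1703.06045.

\bibitem{DeCampos2011}
C.~P. de~Campos.
New complexity results for MAP in Bayesian networks.
In \emph{Proc.\ IJCAI}, 2011.

\bibitem{Dinur2007}
I.~Dinur.
The PCP theorem by gap amplification.
\emph{Journal of the ACM}, 54(3), 2007.

\bibitem{Downey1995}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoretical Computer Science}, 141, 1995.

\bibitem{Fellows2009}
M.~R. Fellows, D.~Hermelin, F.~Rosamond, and S.~Vialette.
On the parameterized complexity of multiple-interval graph problems.
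\emph{Theoretical Computer Science}, 410, 2009.

\bibitem{GensD2013}
R.~Gens and P.~Domingos.
Learning the structure of sum-product networks.
In \emph{Proc.\ ICML}, 2013.

\bibitem{Halldorsson2000}
M.~M. Halld\'orsson.
Approximations of weighted independent set and hereditary subset problems.
\emph{Journal of Graph Algorithms and Applications}, 4(1), 2000.

\bibitem{Karthik2019}
Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi.
On the parameterized complexity of approximating dominating set.
\emph{Journal of the ACM}, 66(5), 2019.

\bibitem{Kumar2019}
M.~Kumar, R.~Oliveira, and R.~Saptharishi.
Towards optimal depth reductions for syntactically multilinear circuits.
arXiv:1902.07063, 2019.

\bibitem{Mei2018}
J.~Mei, Y.~Jiang, and K.~Tu.
Maximum a posteriori inference in sum-product networks.
In \emph{Proc.\ AAAI}, 2018. arXiv:1708.04846.

\bibitem{MIT2026}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
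ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{Molter2026}
H.~Molter.
Running-time lower bounds under FPT $\neq$ W[1].
arXiv:2611.26080, 2026.

\bibitem{Park2004}
J.~D. Park and A.~Darwiche.
Complexity results and approximation strategies for MAP explanations.
\emph{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{PeharzGPD2016}
R.~Peharz, R.~Gens, F.~Pernkopf, and P.~Domingos.
On the latent variable interpretation in sum-product networks.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 39(10), 2017.

\bibitem{PoonDomingos2011}
H.~Poon and P.~Domingos.
Sum-product networks: A new deep architecture.
In \emph{Proc.\ UAI}, 2011.

\bibitem{Shorvon2026}
M.~Shorvon, F.~Mallmann-Trenn, and D.~S. Watson.
Probably approximately correct maximum a posteriori inference.
arXiv:2601.16083, 2026.

\bibitem{StearnsHunt1990}
R.~E. Stearns and H.~B. Hunt~III.
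Power indices and easier hard problems.
\emph{Mathematical Systems Theory}, 23, 1990.

\bibitem{Tavenas2015}
S.~Tavenas.
Improved bounds for reduction to depth 4 and depth 3.
\emph{Information and Computation}, 240, 2015.

\bibitem{Valiant1983}
L.~G. Valiant, S.~Skyum, S.~Berkowitz, and C.~Rackoff.
Fast parallel computation of polynomials using few processors.
\emph{SIAM Journal on Computing}, 12(4), 1983.

\end{thebibliography}

\end{document}
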